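\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Group-averaged Markov chains:\\ a short proof of the improvement theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a $\pi$-stationary Markov kernel on a general state space, and let $G$ be a group that preserves $\pi$. Choi and Wang showed that averaging $P$ over $G$ improves its spectral gaps by explicit amounts, and they computed the drop in asymptotic variance for invariant observables. We give short proofs of these results, including the conditions for strict improvement. Each quantitative spectral bound comes from applying an order-preserving map to one operator inequality. The variance formula comes from a telescoping sum. It needs no variational principle, no spectral gap and no reversibility of the averaged kernel. One accompanying assertion, on worst-case variance, is false as stated. We give a two-state counterexample and prove a sharp replacement.\newline
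\textbf{Keywords}: Markov chains, group averaging, spectral gap, asymptotic variance, mean ergodic theorem\newline
\textbf{AMS 2020 subject classification}: 47A63, 60J05, 60J22, 65C40
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the gain from building the symmetries of a target distribution into a sampler. Let a group $G$ with Haar probability measure $\mu$ preserve $\pi$, and put $U_gf(x):=f(gx)$. For a $\pi$-stationary kernel $P$ and a probability measure $\nu$ on $G\times G$, \citet{CW}, cited below as [CW], introduced the double average
\[
P_{da}=P_{da}(G,\nu):=\E_{(g,h)\sim\nu}(U_gPU_h).
\]
With $g,h$ independent of law $\mu$, its principal instances are
\[
\overline P:=\E(U_gPU_g^{-1}),\quad P_{la}:=\E(U_gP),\quad P_{ra}:=\E(PU_h),\quad (P_{la})_{ra}:=\E(U_gPU_h).
\]
Their main result says that these kernels improve on $P$, by how much, and that $(P_{la})_{ra}$ has the largest multiplicative gap in the family. It is divided among Theorems 3.1--3.3 and Corollary 3.1 of [CW], and we call it the improvement theorem. Their separate results on Cheeger constants, information projections and mixing times are not treated here.

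\paragraph{Contributions and organization.}
The proofs of our two theorems use only basic spectral theory and von Neumann's mean ergodic theorem. No result of [CW] is assumed.

\begin{itemize}[leftmargin=2em]
\item \textbf{Spectral gaps from an operator inequality.} The proof in [CW] splits the averaged Dirichlet form into two constrained minimization problems. It treats them by an eigenbasis expansion and an auxiliary operator, which is then identified with a product of projections. We first bound $P$ in terms of its leading eigenprojection, and average afterwards. Only a projection remains to be averaged, which takes one line, and the steps just listed disappear. The resulting bound for $\overline P$ is also stronger (Section~\ref{sec:gap}).

\item \textbf{Asymptotic variance by telescoping.} The proof in [CW] quotes a variational formula and reduces it to invariant test functions. It then solves two optimization problems, introduces a weighted inner product and converts the weighted projection into an ordinary one. We observe instead that the autocovariances are the successive differences of a single sequence. The formula is then read off from the definition of the variance, under weaker hypotheses (Section~\ref{sec:var}).

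\item \textbf{A correction.} The worst-case inequality in Theorem 3.3(ii) of [CW] can fail when $P$ has negative spectrum. Section~\ref{sec:worst} gives the counterexample, the sharp general bound, and cases in which the original inequality holds.

\item \textbf{Targets without symmetry.} The same proofs cover state-dependent averaging (Section~\ref{sec:state}).
\end{itemize}

\subsection{Related works}

The qualitative comparisons have long had short proofs. \citet{BDPX} use convexity to show that averaging over graph automorphisms cannot decrease the absolute gap, and \citet{CHW} study averaging over an involution. For data augmentation, \citet{HM} and \citet{KH} insert a group move that acts as an orthogonal projection, and the latter paper gives conditions for strict improvement.

Several later papers study $(P_{la})_{ra}$. For finite reversible chains, \citet[Proposition 3.2]{CLW} prove monotonicity of the absolute gap and determine the case of equality. They also prove monotonicity of the variance for invariant observables, and an additive bound for general ones. \citet[Section 4]{CW26} compare singular values on finite spaces. \citet[Lemma 2.6]{BCR} identify the gap when $P$ is positive semi-definite and commutes with the group average. For the quantitative statements on general state spaces, we know of no proof other than that of [CW].

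Some ingredients below are borrowed. The projection $Q$, the factorizations \eqref{eq:fact} and the norm argument for Theorem~\ref{thm:gap}(i) are as in [CW]. Inequality \eqref{eq:two} is standard, and appears there as an estimate of a quadratic form. Their Remark 3.1 contains \eqref{eq:reduce} for $P_{la}$ and $P_{ra}$. Writing $f=(I-P)^{1/2}\psi$ goes back to \citet{KV}, and passing between $TT^*$ and $T^*T$ is a familiar device for data augmentation chains. The subspace $A^{-1/2}V^\perp$ is the one in Krein's formula for the shorted operator, or Schur complement; see \citet{AT}. What we add is the averaging of the eigenprojection and the telescoping identity \eqref{eq:tele}.

\subsection{Notations}

We write $\Pj_\Omega$ for the orthogonal projection onto a closed subspace $\Omega$. For self-adjoint operators, $X\preceq Y$ means that $Y-X$ is positive semi-definite. Inner products are those of $L^2(\pi)$. All operators, operator norms, spectra and eigenspaces are taken on the mean-zero subspace $L^2_0(\pi)$, which we assume is nonzero.

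\section{Preliminaries}\label{sec:prelim}

Let $\pi$ be a probability measure on a Polish space $\mathcal X$. A $\pi$-stationary kernel $P$ is a contraction of $L^2_0(\pi)$, and it is reversible when $P=P^*$. Its additive and multiplicative spectral gaps are
\[
\lambda(P):=\inf_{f\in L^2_0(\pi),\,\|f\|=1}\ip{f}{(I-P)f},\qquad
\gamma(P):=\lambda(\sqrt{PP^*})=1-\|P\|.
\]
By the Cauchy--Schwarz inequality, $\lambda(P)\ge\gamma(P)$. The asymptotic variance of $f\in L^2_0(\pi)$ is
\[
v(f,P):=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i=1}^nf(X_i),
\]
where $(X_i)$ is the stationary chain with kernel $P$. Expanding the variance gives
\begin{equation}\label{eq:vdef}
v(f,P)=-\|f\|^2+\lim_{n\to\infty}\frac2n\sum_{m=1}^n\sum_{k=0}^{m-1}\ip{f}{P^kf}.
\end{equation}
This equals the series $\|f\|^2+2\sum_{k\ge1}\ip{f}{P^kf}$ used in [CW] whenever that series converges.

The constants in the spectral bounds measure the overlap of closed subspaces $\Omega$ and $W\neq\{0\}$:
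\begin{equation}\label{eq:c}
c(\Omega,W):=\|\Pj_\Omega\Pj_W\Pj_\Omega\|=\|\Pj_\Omega\Pj_W\|^2=\sup_{u\in W,\,\|u\|=1}\|\Pj_\Omega u\|^2\le1.
\end{equation}
If $W$ is finite-dimensional, the supremum is attained. Hence
\begin{equation}\label{eq:strict}
\dim W<\infty\ \text{ and }\ W\cap\Omega=\{0\}\quad\Longrightarrow\quad c(\Omega,W)<1.
\end{equation}

\subsection{Group-induced averages and the projection $Q$}

Let $G$ be a locally compact group acting measurably on $\mathcal X$. As in [CW], its Haar measure $\mu$ is taken to be a probability measure. Thus $G$ is compact, and $\mu$ is invariant under inversion and under left and right translations. Until Section~\ref{sec:state} we assume that $G$ preserves $\pi$, so that each $U_g$ is unitary. Expectations of operators are understood weakly.

Let $V'$ be the space of $G$-invariant functions in $L^2_0(\pi)$, and let $V^\perp$ be its orthogonal complement in $L^2_0(\pi)$. For a bounded operator $X$, set
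\[
\overline X:=\E_{g\sim\mu}(U_gXU_g^{-1}),\qquad Q:=\E_{g\sim\mu}(U_g),\qquad Q^\perp:=I-Q.
\]
The map $X\mapsto\overline X$ is linear, fixes $I$, and preserves adjoints and the order $\preceq$. Everything else we need from the group is in the following lemma.

\begin{lemma}\label{lem:Q}
We have $Q=\Pj_{V'}$, and $U_gQ=QU_g=Q$ for all $g\in G$. Consequently,
\begin{equation}\label{eq:fact}
P_{la}=QP,\qquad P_{ra}=PQ,\qquad (P_{la})_{ra}=QPQ=QP_{da}Q\quad\text{for every }\nu.
\end{equation}
\end{lemma}

\begin{proof}
Translation invariance of $\mu$ gives $U_gQ=QU_g=Q$, and inversion invariance gives $Q^*=Q$. So $Q$ is self-adjoint, maps into $V'$ and fixes $V'$ pointwise, that is, $Q=\Pj_{V'}$. Substituting into the definitions gives \eqref{eq:fact}.
\end{proof}

\section{Improvement of the averaged kernels over $P$}

\subsection{Comparison of the spectral gaps}\label{sec:gap}

Write $\lambda=\lambda(P)$, $\gamma=\gamma(P)$ and $A:=I-\frac12(P+P^*)$. The eigenspaces belonging to the two gaps are
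\[
W:=\ker(A-\lambda I),\qquad \widetilde W(P):=\ker\big(PP^*-(1-\gamma)^2I\big).
\]
The next theorem contains Theorems 3.1 and 3.2 and Corollary 3.1 of [CW]. There $P$ is compact throughout, and $\lambda_2$ and $\gamma_2$ are the next distinct eigenvalues after $\lambda$ and $\gamma$.

\begin{theorem}\label{thm:gap}
Let $P$ be $\pi$-stationary.
\begin{enumerate}[label=(\roman*)]
\item We have $\lambda(\overline P)\ge\lambda$ and, for every $\nu$,
\[
\gamma((P_{la})_{ra})\ge\gamma(P_{da})\ge\gamma,\qquad \lambda(P_{da})\ge\gamma.
\]

\item Let $\lambda_2>\lambda$ be such that $A$ has no spectrum in $(\lambda,\lambda_2)$, and put $\alpha:=\max\{c(V',W),c(V^\perp,W)\}$. Then
\begin{equation}\label{eq:gapbar}
\lambda(\overline P)\ \ge\ \lambda_2-(\lambda_2-\lambda)\big\|\overline{\Pj_W}\big\|\ \ge\ \alpha\lambda+(1-\alpha)\lambda_2\ \ge\ \lambda.
\end{equation}
If $P$ is compact and $W\cap V'=W\cap V^\perp=\{0\}$, then $\lambda(\overline P)>\lambda$. If $W$ is spanned by a unit vector $u$, then $\alpha=\max\{\|Qu\|^2,1-\|Qu\|^2\}$, so that $\lambda(\overline P)>\lambda$ whenever $Qu\notin\{0,u\}$.

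\item Let $\gamma_2\in(\gamma,1]$ be such that $I-\sqrt{PP^*}$ has no spectrum in $(\gamma,\gamma_2)$, and put $\beta:=c(V',\widetilde W(P))$. Then
\begin{equation}\label{eq:gapla}
\gamma(P_{la})\ \ge\ 1-\sqrt{\beta(1-\gamma)^2+(1-\beta)(1-\gamma_2)^2}\ \ge\ \gamma.
\end{equation}
If $P$ is compact and $\widetilde W(P)\cap V'=\{0\}$, then $\gamma(P_{la})>\gamma$. Both statements hold for $P_{ra}$ with $\widetilde W(P^*)$ in place of $\widetilde W(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item (i), note that $\lambda(\overline P)$ is the bottom of the spectrum of $\overline A$, and average $A\succeq\lambda I$. The other claims follow from $\|QP_{da}Q\|\le\|P_{da}\|\le\|P\|$ and \eqref{eq:fact}.

For item (ii), put $E:=\Pj_W$. The spectral theorem gives
\begin{equation}\label{eq:two}
A\succeq\lambda_2I-(\lambda_2-\lambda)E,
\end{equation}
and averaging this gives the first inequality of \eqref{eq:gapbar}. By Lemma~\ref{lem:Q}, $\overline{QEQ^\perp}=QEQ^\perp Q=0$, and its adjoint $\overline{Q^\perp EQ}$ vanishes too. Since $QEQ\preceq\alpha Q$ and $Q^\perp EQ^\perp\preceq\alpha Q^\perp$, we get
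\[
0\preceq\overline E=\overline{QEQ+Q^\perp EQ^\perp}\preceq\alpha I.
\]
This proves \eqref{eq:gapbar}. The value of $\alpha$ for one-dimensional $W$ is read off from \eqref{eq:c}.

For item (iii), put $s:=1-\gamma$, $t:=1-\gamma_2$ and $F:=\Pj_{\widetilde W(P)}$. The spectral theorem now gives $PP^*\preceq t^2I+(s^2-t^2)F$. Multiplying on both sides by $Q$ yields
\[
\|QP\|^2=\|QPP^*Q\|\le t^2+(s^2-t^2)\beta,
\]
which is \eqref{eq:gapla}. For $P_{ra}$, use $\|PQ\|=\|QP^*\|$ and replace $P$ by $P^*$. The same $\gamma_2$ serves, because $PP^*$ and $P^*P$ have the same nonzero spectrum.

Finally, let $P$ be compact. The strict inequalities follow from \eqref{eq:strict} once the eigenspaces are known to be finite-dimensional. For $\widetilde W(P)$ and $\widetilde W(P^*)$ this holds because $s>0$. If $W$ were infinite-dimensional, it would be the kernel of the compact operator $P+P^*$, with $0$ isolated in the spectrum. It would then have finite codimension, so it would meet nontrivially whichever of $V'$ and $V^\perp$ is infinite-dimensional. The hypothesis excludes this.
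\end{proof}

\begin{remark}[The first bound in \eqref{eq:gapbar} is stronger]
The bound in [CW] is $\alpha\lambda+(1-\alpha)\lambda_2$, written there as a minimum of two terms. Let $\mathbb Z_3$ rotate three points, let $\pi$ be uniform, and let $A$ have eigenvalues $\lambda<\lambda_2$. Then $V'=\{0\}$ and $\alpha=1$, so that bound shows no gain. However, $\overline{\Pj_W}$ is symmetric, has trace one and commutes with a plane rotation of order three. It therefore equals $I/2$, and the first bound gives $\lambda(\overline P)\ge(\lambda+\lambda_2)/2$. This is exact, since \eqref{eq:two} is an equality here.
\end{remark}

\subsection{Comparison of the asymptotic variances}\label{sec:var}

Now let $P$ be reversible, so that $A=I-P$. We assume ergodicity in the weak sense that $A$ is injective on $L^2_0(\pi)$, and define
\[
N:=A^{-1/2}V^\perp=\{\phi\in L^2_0(\pi):A^{1/2}\phi\in V^\perp\}=\ker(QA^{1/2}).
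\]
The next theorem contains Theorem 3.3(i) and Remark 3.1 of [CW].

\begin{theorem}\label{thm:var}
Let $P$ be reversible and ergodic, and let at least one marginal of $\nu$ be $\mu$. Let $f\in V'$ lie in the range of $A^{1/2}$, as is automatic when $\lambda(P)>0$. Then
\begin{equation}\label{eq:var}
v(f,P_{da})=v(f,P)-2\big\|\Pj_NA^{-1/2}f\big\|^2.
\end{equation}
The two variances agree if and only if $A^{-1/2}f$ lies in the closure of $A^{1/2}V'$. When $\lambda(P)>0$, this is equivalent to $f\in AV'\cap V'$.
\end{theorem}

\begin{proof}
If the first marginal of $\nu$ is $\mu$, then $P_{da}Q=\E(U_g)PQ=QPQ$. If the second is, then likewise $(P_{da})^*Q=QPQ$. So $P_{da}$ or its adjoint agrees with $QPQ$ on $V'$. As $QPQ$ preserves $V'$,
\begin{equation}\label{eq:reduce}
\ip{f}{P_{da}^kf}=\ip{f}{(QPQ)^kf},\qquad k\ge0.
\end{equation}

Put
\[
\psi:=A^{-1/2}f,\qquad T:=QA^{1/2},\qquad R:=I-T^*T.
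\]
Then $f=T\psi$ and $(QPQ)T=(Q-TT^*)T=TR$. Therefore
\begin{equation}\label{eq:tele}
\ip{f}{P_{da}^kf}=\ip{T\psi}{TR^k\psi}=\ip{\psi}{R^k\psi}-\ip{\psi}{R^{k+1}\psi},
\end{equation}
and the sum over $0\le k<m$ telescopes to $\|\psi\|^2-\ip{\psi}{R^m\psi}$.

Since $0\preceq T^*T\preceq A\preceq2I$, the operator $R$ is a contraction. Its fixed space is $\ker T=N$. The mean ergodic theorem says that the Ces\`aro means of the powers of a Hilbert space contraction converge strongly to the orthogonal projection onto its fixed space. Hence \eqref{eq:vdef} gives
\[
v(f,P_{da})=-\|f\|^2+2\|\psi\|^2-2\|\Pj_N\psi\|^2.
\]
For the trivial group we have $Q=I$ and $N=\{0\}$, so the same formula reads $v(f,P)=-\|f\|^2+2\|\psi\|^2$. Subtracting proves \eqref{eq:var}.

The variances agree exactly when $\psi\in(\ker T)^\perp$, which is the closure of the range $A^{1/2}V'$ of $T^*$. If $\lambda(P)>0$, then $A^{1/2}$ has a bounded inverse. In that case $A^{1/2}V'$ is closed, and the condition becomes $f\in AV'$.
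\end{proof}

\begin{remark}[Hypotheses]
In [CW] both marginals of $\nu$ are $\mu$, and $\nu$ is symmetric so that $P_{da}$ is reversible. Their proof also uses a spectral gap, although the statement does not list one. The criterion $f\in AV'\cap V'$ does require the gap. Indeed, for the trivial group the variances always agree, while for $\lambda(P)=0$ the range of $A$ is strictly smaller than that of $A^{1/2}$.
\end{remark}

\subsection{Comparison of the worst-case variances}\label{sec:worst}

For a reversible kernel $K$, let $v_{\max}(K)$ be the supremum of $v(f,K)$ over unit vectors $f\in L^2_0(\pi)$. We recall the classical formula
\[
v(f,K)=\int_{[-1,1]}\frac{1+t}{1-t}\,\sigma_f(dt)\in[0,\infty],
\]
where $\sigma_f$ is the spectral measure of $K$ at $f$ \citep{KV}. The integrand is increasing and the top of the spectrum is $1-\lambda(K)$. So, with $2/0=\infty$,
\begin{equation}\label{eq:vmax}
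v_{\max}(K)=\frac{2-\lambda(K)}{\lambda(K)}.
\end{equation}

Call $\nu$ symmetric if $(g,h)$ and $(h^{-1},g^{-1})$ have the same law. Taking adjoints shows that $P_{da}$ is then reversible whenever $P$ is. Theorem 3.3(ii) of [CW] asserts \eqref{eq:vmax} for $P$ and $P_{da}$, together with $v_{\max}(P_{da})\le v_{\max}(P)$, for every compact reversible $P$ and every symmetric $\nu$ with Haar marginals. This inequality is false in that generality, by Remark~\ref{rem:counter}. The following version holds.

\begin{corollary}\label{cor:worst}
Let $P$ be reversible and let $\nu$ be symmetric. Then
\begin{equation}\label{eq:worst}
v_{\max}(P_{da})=\frac{2-\lambda(P_{da})}{\lambda(P_{da})}\le\frac{2-\gamma(P)}{\gamma(P)}.
\end{equation}
Moreover, $v_{\max}(P_{da})\le v_{\max}(P)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\lambda(P)=\gamma(P)$, which holds in particular when $P\succeq0$;
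\item $P_{da}=\overline P$;
\item $P_{da}=(P_{la})_{ra}$ and $\lambda(P)\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combining \eqref{eq:vmax} with Theorem~\ref{thm:gap}(i) gives \eqref{eq:worst}, (a) and (b). For (c), use $QPQ\preceq(1-\lambda)Q\preceq(1-\lambda)I$.
\end{proof}

\begin{remark}[A two-state counterexample]\label{rem:counter}
Let $\pi$ be uniform on $\{1,2\}$, let $G=\{e,\tau\}$ with $\tau=(12)$, and take
\[
P=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}.
\]
On the line $L^2_0(\pi)$ we have $P=-1/2$ and $U_\tau=-1$. Thus $\lambda(P)=3/2$, $\gamma(P)=1/2$ and $v_{\max}(P)=1/3$. For $\nu=\mu\otimes\mu$ we get $P_{da}=0$ and $v_{\max}(P_{da})=1$. For $\nu$ uniform on $\{(e,\tau),(\tau,e)\}$ we get $P_{da}=1/2$ and $v_{\max}(P_{da})=3$. Both measures are symmetric with Haar marginals, so both contradict the inequality in [CW]. The second gives equality in \eqref{eq:worst}.
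\end{remark}

\section{$\pi$ without group invariance: state-dependent averaging}\label{sec:state}

We close by removing the invariance of $\pi$, as in Theorem 6.2(i)--(ii) of [CW]. Let $G$ be finite, and let $\pi$ have a density $\pi(x)$ with respect to a $G$-invariant measure $\mathfrak m$. Put $Z(x):=\sum_{g\in G}\pi(gx)$. Outside the invariant $\pi$-null set $\{Z=0\}$, define
\[
Qf(x):=\frac1{Z(x)}\sum_{g\in G}\pi(gx)f(gx).
\]
The averages are now defined by $P_{la}:=QP$, $P_{ra}:=PQ$ and $(P_{la})_{ra}:=QPQ$. The space $V'$ consists of the elements of $L^2_0(\pi)$ that have a $G$-invariant version.

\begin{corollary}
With $P_{da}$ ranging over these three kernels, the displayed inequalities of Theorem~\ref{thm:gap}(i), Theorem~\ref{thm:gap}(iii) and Theorem~\ref{thm:var} remain valid. So does Corollary~\ref{cor:worst} for $QPQ$, omitting case (b). Here, and in the setting of Section~\ref{sec:prelim}, enlarging $G$ cannot decrease $\gamma(QPQ)$.
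\end{corollary}

\begin{proof}
The function $Qf$ is invariant. For $f\ge0$ and an invariant set $B$, the invariance of $\mathfrak m$ gives
\[
\int_BQf\,d\pi=\frac1{|G|}\int_B(Qf)\,Z\,d\mathfrak m=\frac1{|G|}\sum_{g\in G}\int_Bf(gx)\pi(gx)\,\mathfrak m(dx)=\int_Bf\,d\pi.
\]
So $Q$ is the conditional expectation given the invariant sets, and $Q=\Pj_{V'}$ on $L^2_0(\pi)$. For the three kernels in question, the earlier proofs use only this property. If $G_1\le G_2$ have projections $Q_1$ and $Q_2$, then $Q_2PQ_2=Q_2(Q_1PQ_1)Q_2$, and taking norms proves the last claim.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Anderson and Trapp(1975)]{AT}
W.~N. Anderson, Jr. and G.~E. Trapp.
Shorted operators. II.
\emph{SIAM J. Appl. Math.}, 28:60--71, 1975.

\bibitem[Bandeira et~al.(2026)]{BCR}
A.~S. Bandeira, Y.~Chen, and A.~R\"odder.
Mixing of symmetry-aware Markov chains.
arXiv:2612.35953, 2026.

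\bibitem[Boyd et~al.(2009)]{BDPX}
S.~Boyd, P.~Diaconis, P.~Parrilo, and L.~Xiao.
Fastest mixing Markov chain on graphs with symmetries.
\emph{SIAM J. Optim.}, 20:792--819, 2009.

\bibitem[Choi and Wang(2025)]{CW}
M.~C.~H. Choi and Y.~Wang.
Group-averaged Markov chains: mixing improvement.
arXiv:2509.02996, September 2025.

\bibitem[Choi and Wang(2026)]{CW26}
M.~C.~H. Choi and Y.~Wang.
Bregman projections and partition design for accelerating finite Markov chains.
arXiv:2610.39239, 2026.

\bibitem[Choi et~al.(2024)]{CHW}
M.~C.~H. Choi, M.~Hird, and Y.~Wang.
Improving the convergence of Markov chains via permutations and projections.
arXiv:2411.08295, 2024.

\bibitem[Choi et~al.(2025)]{CLW}
M.~C.~H. Choi, R.~J.~Y. Lim, and Y.~Wang.
Group-averaged Markov chains II: tuning of group action in finite state space.
arXiv:2512.13067, 2025. Version of September 2026.

\bibitem[Hobert and Marchev(2008)]{HM}
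J.~P. Hobert and D.~Marchev.
A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms.
\emph{Ann. Statist.}, 36:532--554, 2008.

\bibitem[Khare and Hobert(2011)]{KH}
K.~Khare and J.~P. Hobert.
A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants.
\emph{Ann. Statist.}, 39:2585--2606, 2011.

\bibitem[Kipnis and Varadhan(1986)]{KV}
C.~Kipnis and S.~R.~S. Varadhan.
Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions.
\emph{Comm. Math. Phys.}, 104:1--19, 1986.

\end{thebibliography}

\end{document}
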